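# Bayesian Optimization with Unknown Search Space and No Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

When the user's search space may miss the optimum, Bayesian optimization methods enlarge it. Ha et al. (2019) give a rule that aims to enlarge it as little as possible while reaching global $\epsilon$-accuracy. We study how far expansion can be reduced for the Squared Exponential kernel with exact evaluations. If the optimum may lie at distance $R$, the best deterministic algorithm needs order $R^d\log^{d/2}(1/\epsilon)$ evaluations when it can expand freely. We show that in every dimension $d\ge3$ the same order is attained with no expansion: all evaluations are fixed in advance inside an arbitrarily small ball. In dimension one, forbidding expansion raises the cost from order $R$ to order $R^2$. In dimension two it costs at most a factor $R^{o(1)}$. The evaluation points lie on analytic curves that branch at many scales. For $d\ge3$, polynomially many digits per evaluation suffice, whereas Gaussian noise makes the cost exponential.

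## 1 Introduction

An optimizer need not visit the optimum to locate it. In Bayesian optimization, the user supplies a region $\mathcal S_{user}$ and the objective is evaluated inside it. On an unfamiliar problem this region may be far from the maximizer. Existing remedies all move the evaluations outward. They regularize an unconstrained acquisition function or double the volume [15], filter candidate regions [12], or follow a fixed growth schedule [17].

Ha et al. [8] argue that each expansion should be as small as possible. Their algorithm, GPUCB-UBO, enlarges the region once it has certified local accuracy. Their main theorem states that it finds a point within $\epsilon$ of the global maximum after finitely many steps. Its proof gives no rate, and it relies on the region eventually containing the maximizer. This leaves open how many evaluations are needed and how much expansion is needed to achieve that number.

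In this paper, we address both questions for the Squared Exponential kernel, which is used in all the experiments of [8], and for exact evaluations. The objective is then analytic, so its values on $\mathcal S_{user}$ determine it everywhere. That fact is well known, but using it looks expensive. For fixed $\epsilon$, reaching distance $R$ along one line takes about $R^2$ evaluations. A tensor grid therefore uses $R^{2d}$ points and a bundle of rays uses $R^{d+1}$, while expansion needs only $R^d$. We show that this overhead can be removed when $d\ge3$. With $\ell=\log(1/\epsilon)$, the optimal numbers of evaluations are:

| Dimension | Any expansion allowed | No expansion |
|---|---|---|
| $d=1$ | $\Theta(R\,\ell^{1/2})$ | $\Theta(R^2)$ |
| $d=2$ | $\Theta(R^2\ell)$ | $R^{2+o(1)}\ell$ |
| $d\ge3$ | $\Theta(R^d\ell^{d/2})$ | $\Theta(R^d\ell^{d/2})$ |

Our contributions are:

- Constructing, for $d\ge3$, a design inside any ball that controls the posterior variance on $[-R,R]^d$ with the optimal order of points;
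- Deriving an algorithm that does not know $R$ and never evaluates outside $\mathcal S_{user}$;
- Proving matching lower bounds, including a quadratic penalty in dimension one; and,
- Bounding the required precision from both sides, and showing that the result fails under Gaussian noise.

Section 2 reviews background and earlier work, and Section 3 states the problem. Section 4 presents the construction and Section 5 its guarantees and limits. Section 6 concludes. All proofs are in the appendix.

## 2 Background and Related Work

### 2.1 Background

After rescaling, the Squared Exponential kernel is $k(x,x')=\exp(-|x-x'|^2/2)$, where $|\cdot|$ is the Euclidean norm. Let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathbb R^d$, with norm $\|\cdot\|$. Given the exact values of $f$ on a finite set $X$, let $\mu_X$ and $\sigma_X$ be the Gaussian process (GP) posterior mean and standard deviation. We use the standard relations

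$$\sigma_X(x)=\max\{|g(x)|:\|g\|\le1,\ g|_X=0\},\qquad |f(x)-\mu_X(x)|\le\|f\|\,\sigma_X(x).\tag{1}$$

We write $Q_R=[-R,R]^d$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $d$.

### 2.2 Related Work

Tran-The et al. [17] followed [8] with sublinear regret bounds for a slowly growing region. Wüthrich et al. [18] bound the Bayesian regret on large known domains. Both evaluate throughout the region being optimized. Bull [6] and Scarlett et al. [14] prove lower bounds on fixed domains, and the factor $\log^{d/2}(1/\epsilon)$ appears in the noisy bound of [14].

The closest results concern extrapolation. Functions in $\mathcal H$ are determined by their values on any ball [16]. Karvonen and Oates [9] examine the consequences for the posterior variance. Yarotsky [19] and Karvonen and Suzuki [10] give univariate error bounds for arbitrary nodes, and Batenkov et al. [2] study the stability of extrapolating entire functions. We know of no earlier design confined to a ball that improves on the $R^{d+1}$ points obtained by using a univariate bound along rays.

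Several ingredients below are borrowed. The dependence of interpolation at coalescing nodes on their geometry goes back to de Boor and Ron [4]. Placing multivariate nodes on a curve is familiar from the Padua points [5]. Bounding a function through analytic curves is classical in pluripotential theory [13]. Lemma A.1 adapts a sampling argument of Beurling [3]. The middle column of the table follows from standard methods, namely answering every query with zero [6] and a trace bound [11]. The main new element is the multiscale construction behind the last column.

## 3 Problem Setup

The region $\mathcal S_{user}$ contains a ball around the origin, of any positive radius, and is contained in $Q_r$. The objective belongs to

$$\mathcal F_R=\{f\in\mathcal H:\ \|f\|\le1,\ f\text{ attains its maximum over }\mathbb R^d\text{ at some }x_{max}\in Q_R\}.$$

A norm bound $B$ is handled by replacing $\epsilon$ with $\epsilon/B$. An algorithm evaluates $f$ at adaptively chosen points and then recommends a point $\hat x\in\mathbb R^d$, which need not have been evaluated. Following [8], it achieves *global $\epsilon$-accuracy* if

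$$f(x_{max})-f(\hat x)\le\epsilon .$$

Let $N_{free}(R,\epsilon)$ be the least number of evaluations with which a deterministic algorithm achieves this for every $f\in\mathcal F_R$. Let $N_{user}(R,\epsilon)$ be the same quantity when all evaluations must lie in $\mathcal S_{user}$. Our lower bounds allow the algorithm to know $R$. Our algorithm does not use $R$.

## 4 Proposed Approach

We work under two assumptions.

**Assumption 4.1.** The kernel is the Squared Exponential kernel and is known.

**Assumption 4.2.** Evaluations are exact.

Algorithm 1 of [8] records exact values, although the model and analysis there allow Gaussian noise. Proposition 5.2 describes what happens without Assumption 4.2.

### 4.1 Proposed Sampling Strategy

By (1), we need a set $X\subset\mathcal S_{user}$ such that every $g$ with $\|g\|\le1$ that vanishes on $X$ is small on $Q_R$. We place $X$ on analytic curves, along which zeros of $g$ force $g$ to be small. Each curve leaves the origin and branches repeatedly into shorter pieces.

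The role of the dimension has a simple explanation. Carrying smallness over a distance $a$ requires about $a^2$ zeros. A piece of length $a$ serves about $a^d$ unit cells, so it must be allotted about $a^d$ zeros in any case. For $d\ge3$ this allotment covers the transport. The difficulty is that the number of branching levels grows with $R$, so we cannot afford to lose a constant factor at each level.

Fix an integer $L\ge1$, and put $\lambda=\sqrt L$, $\rho=R/\lambda\ge1$ and $A=6d\rho$.

**Parameters of the levels.** A *cascade* has levels $j=1,\dots,J$, ordered from fine to coarse. It is specified by a positive integer $F_0$ and, at each level, by an integer $\kappa_j\ge2$, an even integer $q_j\ge2$ and an odd integer $p_j\ge(1+1/\kappa_j)q_j$. Put

$$F_j=F_0\,p_1\cdots p_j,\qquad n_j=21\kappa_j^2,\qquad \gamma_j=e^{-p_j},\qquad M_j=e^{20\kappa_j},\qquad M_0=e^5 .$$

Level $j$ moves in the coordinate direction $e_{(j)}$, where the directions cycle through $e_1,\dots,e_d$. Its amplitude $a_j$ is defined by

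$$\omega_j=1\quad(j\le0),\qquad a_j=n_jq_j\,\omega_{j-d},\qquad \omega_j=(1-1/\kappa_j)\,a_j .$$

We call the cascade *admissible for $\rho$* if

- **(A1)** $e^{p_j}\ge2^j\max(F_{j-1},a_j)$ for $1\le j\le J$, and $e^{p_J}\ge A$;
- **(A2)** $F_j\ge10^8(1+a_1+\dots+a_j)^2$ for $0\le j<J$, and $F_J\ge10^8(3M_J)^{2q_J}A^2$;
- **(A3)** $a_1+\dots+a_J\le\rho$.

Condition (A2) is the transport requirement described above.

**Derivation of the curves.** Let $T_q$ be the Chebyshev polynomial, $T_q(\cos\alpha)=\cos q\alpha$, and let $Z_j$ be the set of zeros of $T_{q_j}$. Define

$$\varphi_j(s)=\gamma_j^5\sum_{b\in Z_j}\frac{b^{p_j}}{T_{q_j}'(b)\,(s-b)} .$$

For $s\in\mathbb C$, set $s_J=s$ and $s_{j-1}=\varphi_j(s_j)$. Each $s_j$ is a nonconstant rational function of $s$ with real coefficients. The parameter domain is the bounded open set

$$\Omega=\{s\in\mathbb C:\ |s_j|<M_j\text{ for }0\le j\le J\}.$$

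Let $h_j$ be the convolution of the triangle wave $t\mapsto\frac2\pi\operatorname{dist}(t,2\pi\mathbb Z)-1$ with the $\mathcal N(0,\kappa_j^{-2})$ density. This function is entire, even and $2\pi$-periodic. A *branch* over $s$ is any $\theta\in(\mathbb C/2\pi\mathbb Z)^J$ with $\cos(n_j\theta_j)=s_j$ for $1\le j\le J$. For an offset $v\in\mathbb R^d$, the curve is

$$z_v(s,\theta)=\chi(s)\Big(v+12\big(s_0-\tfrac34\big)e_1+\sum_{j=1}^Ja_jh_j(\theta_j)\,e_{(j)}\Big),\qquad \chi(s)=1-\frac{T_{q_J}(s)}{T_{q_J}(0)}.\tag{2}$$

Since $\chi(0)=0$, every branch passes through the origin. The evaluation points are $\lambda z_v(t,\theta)$ for small real $t$.

**Proposition 4.1.** *Fix an admissible cascade and an offset with $|v|\le A$. There is a set $X_v\subset\mathcal S_{user}$ of at most $LF_J\prod_jn_j$ points with the following property. If $\|g\|\le1$ and $g|_{X_v}=0$, then*

$$|g(\lambda z_v(s,\theta))|\le e^{-2L}$$

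*for every $s\in\Omega$ with $s_0\in[\frac12,1]$ and every branch $\theta$ over $s$.*

**From curves to the cube.** The parameters with $s_0\in[\frac12,1]$ trace many short real arcs, spread evenly over a box. Suitable offsets make these arcs dense in $Q_{3\rho}$ at the resolution we need.

**Proposition 4.2.** *Given a cascade admissible for $\rho$, there is $X\subset\mathcal S_{user}$ such that $\sigma_X\le e^{-L}$ on $Q_R$ and*

$$|X|\le C\,\Lambda\,R^dL^{d/2},\qquad\text{where}\quad \Lambda=F_0\prod_{j=1}^J\frac{p_j}{(1-1/\kappa_j)\,q_j}.$$

Choosing the parameters to keep $\Lambda$ small gives the design theorem.

**Theorem 4.1.** *For every integer $L\ge1$ and every $R\ge\sqrt L$, there is a set $X(R,L)\subset\mathcal S_{user}$ whose posterior standard deviation is at most $e^{-L}$ throughout $Q_R$, and*

$$|X(R,L)|\le\begin{cases}CR^2,&d=1,\\ R^2L\,\exp\big(C\sqrt{\log 2R}\big),&d=2,\\ CR^dL^{d/2},&d\ge3.\end{cases}$$

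*The constant $C$ does not depend on $\mathcal S_{user}$.*

Algorithm 1 removes the need to know $R$. The region in which it predicts grows, while the region in which it evaluates stays fixed.

> **Algorithm 1: Optimization without expansion**
>
> **Input:** $\mathcal S_{user}$ and positive integers $L_0\le L_1\le\cdots$.
>
> **For** stage $i=0,1,2,\dots$:
> 1. Set $R_i=2^i\sqrt{L_i}$.
> 2. Evaluate $f$ on $X(R_i,L_i)$ and update the posterior mean.
> 3. Recommend a maximizer $\hat x_i$ of the posterior mean over $Q_{R_i}$.

## 5 Theoretical Analysis

We begin with lower bounds. The first applies to every deterministic expansion rule, including GPUCB-UBO with a fixed initial design.

**Proposition 5.1.** *There is $\epsilon_0=\epsilon_0(d)\in(0,\frac14]$ such that the following hold, with $\ell=\log(1/\epsilon)$.*

*(a) If $\epsilon\le\epsilon_0$ and $R\ge4\sqrt\ell$, then $N_{free}(R,\epsilon)\ge cR^d\ell^{d/2}$.*

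*(b) If $\epsilon\le\frac14$, $R\ge2$ and $R>r$, then $N_{user}(R,\epsilon)>(R-r)^2/2$.*

Combining these with Theorem 4.1 gives the main result.

**Theorem 5.1.** *Let $\epsilon\le\epsilon_0$ and $R\ge\max(4\sqrt\ell,2r)$. Then $N_{free}(R,\epsilon)=\Theta(R^d\ell^{d/2})$ in every dimension, and*

$$\begin{aligned}
d=1:&\quad N_{user}(R,\epsilon)=\Theta(R^2),\\
d=2:&\quad cR^2\ell\le N_{user}(R,\epsilon)\le R^2\ell\,\exp\big(C\sqrt{\log R}\big),\\
d\ge3:&\quad N_{user}(R,\epsilon)=\Theta(R^d\ell^{d/2}).
\end{aligned}$$

*Algorithm 1 with $L_i=\lceil\log(2/\epsilon)\rceil$ attains these upper bounds on $N_{user}$ for all $R$ simultaneously, and all its later recommendations remain globally $\epsilon$-accurate.*

The same designs work in the probabilistic model of [8]. A sample of this GP is unbounded on $\mathbb R^d$, so the benchmark is its maximum over a fixed but unknown bounded region $\mathcal S_*$, as in Eq. (3) of [8].

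**Theorem 5.2.** *Let $d\ge3$, $f\sim\mathcal{GP}(0,k)$ and $\epsilon,\delta\in(0,\frac12)$. Run Algorithm 1 with $L_i=\lceil2\log(C_1(i+1)/(\epsilon\delta))\rceil$, where $C_1=C_1(d)$ is sufficiently large. If $\mathcal S_*\subset Q_R$ and $R\ge\sqrt{L_0}$, then after a deterministic number of evaluations that is at most*

$$CR^d\Big(\log\frac{\log 4R}{\epsilon\delta}\Big)^{d/2},$$

*the recommendation satisfies $\Pr\{\sup_{\mathcal S_*}f-f(\hat x)\le\epsilon\}\ge1-\delta$.*

Finally, we relax Assumption 4.2.

**Proposition 5.2.**

*(a) For $d\ge3$, the design in Theorem 4.1 can be chosen so that every $g$ with $\|g\|\le1$ and $|g|\le\tau:=\exp(-C'R^3)$ on the design satisfies $|g|\le e^{-L}$ on $Q_R$. Here $C'$ depends on $d$ and $\mathcal S_{user}$. Consequently, evaluations with errors at most $\tau$ suffice for global $4e^{-L}$-accuracy on $\mathcal F_R$.*

*(b) Let $\epsilon\le\frac14$, $R\ge2$ and $R>r$, and consider algorithms that evaluate only in $\mathcal S_{user}$. None of them can guarantee global $\epsilon$-accuracy on $\mathcal F_R$ under adversarial errors of size $e^{-(R-r)^2/2}$. Under independent $\mathcal N(0,\sigma^2)$ noise, success with probability $\frac34$ requires at least $\sigma^2e^{(R-r)^2}$ evaluations, even for randomized algorithms.*

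**Discussion.** For $d\ge3$, the minimal expansion sought in [8] can be taken to be zero, and no deterministic expansion rule saves more than a constant factor. For $d=1$, almost full expansion is necessary. Indeed, Proposition 5.1(b) shows that an algorithm using $O(R)$ evaluations must reach distance $R-O(\sqrt R)$ from the origin.

For this kernel and $d\ge3$, the value of expansion therefore lies in its tolerance of error. Without expansion, between order $R^2$ and order $R^3$ digits are required per evaluation. Our constants are also very large, and we do not propose Algorithm 1 for practical use. Analyticity is essential as well. A Matérn space contains bumps that vanish on all of $\mathcal S_{user}$, so no algorithm confined to that region can succeed.

## 6 Conclusion

For the Squared Exponential kernel with exact evaluations, we have determined up to constants the deterministic cost of global $\epsilon$-accuracy, with and without expansion, in every dimension except two. Expansion gives a quadratic saving in dimension one and at most a constant saving from dimension three onward. In dimension two we have shown that the saving is at most $R^{o(1)}$, and we have not determined whether it is bounded.

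## Appendix A: Proofs of the Propositions and Theorems

### A.1 Background

**Growth in $\mathcal H$.** Every $g\in\mathcal H$ has the form $g(x)=\int e^{i\xi\cdot x}\psi(\xi)\,d\nu(\xi)$, where $\nu$ is the standard Gaussian measure and $\|\psi\|_{L^2(\nu)}=\|g\|$. Hence $g$ extends to an entire function, and the Cauchy–Schwarz inequality gives

$$|g(z)|\le\|g\|\,e^{|\operatorname{Im}z|^2},\qquad z\in\mathbb C^d.\tag{3}$$

**Chebyshev polynomials.** For even $q$, the zeros $b=\cos((l-\frac12)\pi/q)$ of $T_q$ satisfy

$$|b|\ge1/q,\qquad 1-|b|\ge1/(2q^2),\qquad |T_q'(b)|\ge q .$$

Distinct zeros are at least $4/q^2$ apart. We also have $|T_q(0)|=1$, $|T_q(s)|\ge1$ for $|s|=2$, and $|T_q(s)|\le(3\max(1,|s|))^q$ for all $s\in\mathbb C$.

**The maps $\varphi_j$.** The function $\varphi_j$ is the sum of the principal parts of

$$\Phi_j(s)=\gamma_j^5\,s^{p_j}/T_{q_j}(s).$$

It has a simple pole at each point of $Z_j$, and

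$$|\varphi_j(s)|\le\frac{\gamma_j^5}{\operatorname{dist}(s,Z_j)},\qquad\quad |\Phi_j(s)-\varphi_j(s)|\le\gamma_j^4\quad\text{for }|s|\le2.\tag{4}$$

The first bound follows from $|T_{q_j}'(b)|\ge q_j$. For the second, $\Phi_j-\varphi_j$ is a polynomial whose modulus on $|s|=2$ is at most $\gamma_j^5(2^{p_j}+1)\le\gamma_j^4$.

**The functions $h_j$.** On $\mathbb R$, the function $h_j$ is real, bounded by $1$, and within $1/\kappa_j$ of the triangle wave. Differentiating the triangle wave inside the convolution gives

$$|h_j'(\theta)|\le\tfrac2\pi\exp\big(\kappa_j^2(\operatorname{Im}\theta)^2/2\big).$$

Therefore $h_j$ is $\frac2\pi$-Lipschitz on $\mathbb R$, and

$$|h_j(\theta)|\le2,\qquad|\operatorname{Im}h_j(\theta)|\le2|\operatorname{Im}\theta|\qquad\text{when }|\operatorname{Im}\theta|\le1/\kappa_j.\tag{5}$$

**The cosine.** If $\cos\alpha=s$, then

$$\cosh(\operatorname{Im}\alpha)=\tfrac12(|s+1|+|s-1|).\tag{6}$$

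For real $\alpha,\beta$ in the same interval $[l\pi,(l+1)\pi]$ with $l\in\mathbb Z$,

$$|\alpha-\beta|\le\pi\sqrt{|\cos\alpha-\cos\beta|/2}.\tag{7}$$

**Consequences of admissibility.** Conditions (A1) and (A2) give $F_0\ge10^8$ and $p_j\ge19$. They also give

$$\gamma_j\le10^{-8},\qquad \gamma_{j+1}\le\frac1{2q_j},\qquad\sum_jF_{j-1}\gamma_j\le1,\qquad\sum_ja_j\gamma_j\le1,\qquad A\gamma_J\le1.\tag{8}$$

**Lemma A.1.** *Let $\|g\|\le1$ and $x\in\mathbb R^d$. Suppose every real point within distance $2\lambda$ of $x$ is within $1/(50\lambda)$ of a real point at which $|g|\le e^{-2L}$. Then $|g(x)|\le e^{-L}$.*

*Proof.* Put $G(z)=g(z)\exp(-\frac12\sum_i(z_i-x_i)^2)$. By (3), $|G(z)|\le e^{2|\operatorname{Im}z|^2}$. Since $G$ tends to zero at infinity on $\mathbb R^d$, its modulus attains a maximum $M$ there, at some point $x'$.

Suppose $M>e^{-L}$. Then $|x'-x|<2\lambda$, so there is a real $x''$ with $|x''-x'|\le1/(50\lambda)$ and $|G(x'')|\le e^{-2L}$.

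Consider $\zeta\mapsto G(x'+\zeta u)$, where $u$ is the real unit vector from $x'$ towards $x''$. Its modulus is at most $M$ on the real axis and at most $e^{2L}\le Me^{3L}$ on the strip $|\operatorname{Im}\zeta|\le\lambda$. The three-lines theorem bounds it by $Me^{3\lambda|\operatorname{Im}\zeta|}$ on that strip. Cauchy's estimate on discs of radius $1/(3\lambda)$ then bounds its derivative on the real axis by $9\lambda M$. Hence $|G(x'')|\ge0.8M>e^{-2L}$, a contradiction.

Thus $|g(x)|=|G(x)|\le M\le e^{-L}$. ∎

### A.2 Proof of Proposition 4.1

We construct a barrier function and apply the maximum principle on $\Omega$. On $\overline\Omega$ every $s_{j-1}$ is finite, so $T_{q_j}(s_j)\ne0$. For $0\le j\le J$, define

$$V_j(s)=F_j\log|s_j|-\sum_{i=1}^jF_{i-1}\log\big|\gamma_i^{-5}T_{q_i}(s_i)\big| .$$

Whenever $s_j$ and $s_{j-1}$ are nonzero,

$$V_j-V_{j-1}=F_{j-1}\log\big|\Phi_j(s_j)/s_{j-1}\big|.\tag{9}$$

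Let $W$ denote the vector in parentheses in (2), so that $z_v=\chi W$. On $\overline\Omega$, equation (6) gives $\cosh(n_j\operatorname{Im}\theta_j)\le M_j+1\le\cosh(21\kappa_j)$. Thus $|\operatorname{Im}\theta_j|\le1/\kappa_j$ on every branch, and (5) applies. Since $12|s_0-\frac34|\le1800$, condition (A3) yields

$$|W|\le1803A\qquad\text{on }\overline\Omega.\tag{10}$$

**Step 1: coarser levels.** Suppose that $s_0,\dots,s_J$ are finite and that $|s_j|\ge\gamma_{j+1}$ for some $j<J$. We claim that for every $i>j$,

$$\operatorname{dist}(s_i,Z_i)\le\gamma_i^4,\qquad\frac1{2q_i}\le|s_i|\le2,\qquad\Big|\frac{\Phi_i(s_i)}{s_{i-1}}-1\Big|\le\gamma_i^3.\tag{11}$$

If $|s_{i-1}|\ge\gamma_i$, the first part of (4) gives the first inequality. The second follows because the points of $Z_i$ have modulus in $[1/q_i,1]$. The second part of (4) gives the third. If $i<J$, then $|s_i|\ge\gamma_{i+1}$ by (8), so the induction continues.

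By (8), (9) and (11),

$$|V_J-V_j|\le\sum_{i>j}2F_{i-1}\gamma_i^3\le1.\tag{12}$$

Moreover $|\Phi_J(s)|\ge\gamma_J/2$, so

$$|\chi(s)-1|=|T_{q_J}(s)|=\frac{\gamma_J^5|s|^{p_J}}{|\Phi_J(s)|}\le2^{p_J+1}\gamma_J^4\le\gamma_J^3.\tag{13}$$

**Step 2: finer levels.** Suppose $\operatorname{dist}(s_j,Z_j)\ge1/(2q_j)$ for some $j\ge1$. By (4), $|s_{j-1}|\le2q_j\gamma_j^5\le\gamma_j$. If $j\ge2$, then (8) gives $\operatorname{dist}(s_{j-1},Z_{j-1})\ge1/(2q_{j-1})$. By induction, $|s_i|<1$ for all $i<j$.

In particular, on the disc $\mathbb D=\{|s|\le1/(2q_J)\}$ we have $|s_i|<1$ for all $i$. Hence $\mathbb D\subset\Omega$. The branches over $\mathbb D$ are single-valued and holomorphic, and they are real when $s$ is real.

**Step 3: the boundary.** Let $s\in\partial\Omega$, so that $|s_j|=M_j$ for some $j$. We show that on every branch

$$|s|\ge\frac1{2q_J},\qquad V_J(s)\ge5F_j-1,\qquad|\operatorname{Im}z_v|^2\le F_j.\tag{14}$$

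The first inequality is immediate if $j=J$, and follows from (11) otherwise.

For the second, by (12) it suffices to prove $V_j\ge5F_j$. If $j=0$, this is an equality. Let $j\ge1$. Step 2 gives $|s_i|<1$ for $i<j$. So the $i$th summand in $V_j$, for $1\le i<j$, is at most $F_{i-1}(5p_i+q_i\log3)\le6.1F_i$. Since every $p_i\ge19$, these summands total at most $0.4F_j$. The $j$th summand is at most $6.1F_j+F_{j-1}q_j\log M_j$. Therefore

$$V_j\ge F_j\Big(\frac{p_j-q_j}{p_j}\log M_j-6.5\Big)\ge F_j\Big(\frac{20\kappa_j}{\kappa_j+1}-6.5\Big)\ge5F_j .$$

For the third, first let $j=J$. Then $|\chi|\le2(3M_J)^{q_J}$, and the claim follows from (10) and (A2).

Now let $j<J$. For $i>j$, equations (6) and (11) give $\cosh(n_i\operatorname{Im}\theta_i)\le1+\gamma_i^4$. Hence $|\operatorname{Im}h_i(\theta_i)|\le\gamma_i^2$ by (5). Using (8), (10) and (13),

$$|\operatorname{Im}z_v|\le|\operatorname{Im}W|+|\chi-1|\,|W|\le1800+2\sum_{i\le j}a_i+\sum_{i>j}a_i\gamma_i^2+1\le2000\Big(1+\sum_{i\le j}a_i\Big).$$

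Condition (A2) completes the proof of (14).

**Step 4: the evaluation points.** Let $m=LF_J$. Choose distinct real numbers $t_1,\dots,t_m$ with $|t_l|\le1/(4mq_J)$, and put

$$X_v=\{\lambda z_v(t_l,\theta):\ 1\le l\le m,\ \theta\text{ a branch over }t_l\}.$$

These points are real by Step 2. By (10) and $\chi(0)=0$, they lie in $\mathcal S_{user}$ once the $t_l$ are small enough. The $2n_j$ solutions of $\cos(n_j\theta_j)=s_j$ come in pairs $\pm\theta_j$, and $h_j$ is even. Hence $|X_v|\le m\prod_jn_j$.

**Step 5: the maximum principle.** Let $\|g\|\le1$ and $g|_{X_v}=0$. Define

$$E(s)=\prod_{j=1}^J\big(\gamma_j^{-5}T_{q_j}(s_j)\big)^{LF_{j-1}},\qquad\Psi(s,\theta)=\frac{g(\lambda z_v(s,\theta))\,E(s)}{\prod_{l=1}^m(s-t_l)} .$$

On every branch the numerator vanishes at each $t_l$, so these singularities are removable. The function $\max_\theta|\Psi(s,\theta)|$ is continuous on $\overline\Omega$. Away from the finitely many points where some $s_j=\pm1$, it is locally a maximum of finitely many moduli of holomorphic functions, and so is subharmonic. Isolated points are removable for bounded subharmonic functions, so it is subharmonic on all of $\Omega$.

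For $|s|\ge1/(2q_J)$ we have $\big|\log|1-t_l/s|\big|\le1/m$ for each $l$. Consequently,

$$e^{-LV_J(s)-1}\le\Big|\frac{E(s)}{\prod_l(s-t_l)}\Big|\le e^{-LV_J(s)+1}.\tag{15}$$

On $\partial\Omega$, equations (3), (14) and (15) give $|\Psi|\le\exp(L(1-4F_0)+1)\le e^{-3LF_0}$. By the maximum principle, this bound holds throughout $\Omega$.

Finally, let $s\in\Omega$ have $s_0\in[\frac12,1]$. Step 1 applies with $j=0$, so $|s|\ge1/(2q_J)$ and $V_J\le V_0+1\le1$. By (15),

$$|g(\lambda z_v(s,\theta))|\le e^{-3LF_0+L+1}\le e^{-2L}.\qquad∎$$

### A.3 Proof of Proposition 4.2

**Step 1: the centres of the arcs fill a box.** Let

$$\Theta_j=\Big\{\frac{(l-\frac12)\pi}{n_jq_j}:1\le l\le n_jq_j\Big\},\qquad P(\vartheta)=\sum_ja_jh_j(\vartheta_j)\,e_{(j)}\quad\text{for }\vartheta\in\prod_j\Theta_j .$$

The range of $h_j$ on $[0,\pi]$ contains $[-1+1/\kappa_j,\,1-1/\kappa_j]$, and $h_j$ is $\frac2\pi$-Lipschitz. So every number in $[-\omega_j,\omega_j]$ is within $a_j/(n_jq_j)=\omega_{j-d}$ of $a_jh_j(\vartheta_j)$ for some $\vartheta_j\in\Theta_j$.

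Let $\mathcal B$ be the centred box with half-width $\omega_j$ in direction $e_{(j)}$, for $J-d<j\le J$. Apply the preceding observation from coarse to fine in each coordinate. It shows that every point of $\mathcal B$ is within sup-distance $1$ of some $P(\vartheta)$. The product of the half-widths is

$$\Pi=\prod_{j=1}^J(1-1/\kappa_j)\,n_jq_j .$$

**Step 2: a real arc passes near each centre.** Fix $\vartheta$ and put $b_j=\cos(n_j\vartheta_j)\in Z_j$. The disc $|s-b_j|\le2\gamma_j^4$ contains exactly one pole of $\varphi_j$. On its boundary, $|\varphi_j|\le\gamma_j/2$ by (4) and the separation of the zeros. By the argument principle, $\varphi_j$ takes each value of modulus at least $\gamma_j$ exactly once in this disc. The preimage depends continuously on the value. By uniqueness, it is real when the value is real.

Start from $s_0\in[\frac12,1]$ and take these preimages successively. This is possible because $|s_j|\ge1/(2q_j)\ge\gamma_{j+1}$ for $1\le j<J$. We obtain continuous real functions $s_1,\dots,s_J$ of $s_0$ with $|s_j-b_j|\le2\gamma_j^4$. They lie in $(-1,1)$, and $s=s_J$ belongs to $\Omega$.

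By (7), there is a continuous real branch with $|\theta_j-\vartheta_j|\le\gamma_j^2$. Along this branch, $z_v$ is real and $\chi\in[\frac12,2]$. Equations (8), (10) and (13) give

$$\big|z_v-v-P(\vartheta)-12(s_0-\tfrac34)e_1\big|\le\sum_ja_j\gamma_j^2+1803A\gamma_J^3\le\tfrac12.\tag{16}$$

**Step 3: the offsets.** By (A3), the half-widths of $\mathcal B$ are at most $\rho$. So $Q_{3\rho}$ is covered by at most $(4\rho)^d/\Pi$ translates $u+\mathcal B$ with $u\in Q_{3\rho}$.

Use all offsets $v=u+v'$, where $v'$ ranges over the grid of spacing $\eta=1/(100dL)$ in $\{0\}\times[-3,3]^{d-1}$. They satisfy $|v|\le A$. Let $X$ be the union of the sets $X_v$. Then

$$|X|\le\frac{(4\rho)^d}{\Pi}\,(CL)^{d-1}\,LF_J\prod_jn_j\le C\Lambda(\rho L)^d=C\Lambda R^dL^{d/2}.$$

**Step 4: density.** Given $y\in Q_{3\rho}$, choose $u$ and $\vartheta$ with $\|y-u-P(\vartheta)\|_\infty\le1$, and follow the arc of Step 2. The first coordinate of $z_{u+v'}$ does not depend on $v'$. By (16), it passes from below $y_1$ to above $y_1$ as $s_0$ runs over $[\frac12,1]$. Fix $s_0$ at which it equals $y_1$.

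Then $\|z_u-y\|_\infty\le\frac32$ and $z_{u+v'}=z_u+\chi v'$. The vector $(y-z_u)/\chi$ lies in $\{0\}\times[-3,3]^{d-1}$. Rounding it to the grid gives a $v'$ with

$$|\lambda z_{u+v'}-\lambda y|\le\lambda\eta\sqrt d\le\frac1{50\lambda}.$$

Now let $\|g\|\le1$ and $g|_X=0$. By Proposition 4.1, every point of $Q_{3R}$ is within $1/(50\lambda)$ of a real point where $|g|\le e^{-2L}$. Since $\lambda\le R$, Lemma A.1 gives $|g|\le e^{-L}$ on $Q_R$. Equation (1) finishes the proof. ∎

### A.4 Proof of Theorem 4.1

For $d\ge2$ we may assume that $\rho$ exceeds a constant depending on $d$. Otherwise we increase $R$ by a bounded factor. By Proposition 4.2, it suffices to find an admissible cascade with suitably small $\Lambda$.

**Case $d\ge3$.** We first define an infinite sequence of levels by

$$\kappa_j=(j+1)^2,\qquad q_j=2^{j^2}.$$

These determine $n_j$ and $a_j$. The amplitude $a_j$ is at most the product of $n_iq_i$ over $1\le i\le j$ with $i\equiv j\pmod d$. Hence

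$$\log_2(q_1\cdots q_j)=\frac{j^3}3+O(j^2),\qquad\log_2\Big(1+\sum_{i\le j}a_i\Big)\le\frac{j^3}{3d}+O(j^2).\tag{17}$$

Because $2/d<1$, we can fix an integer $F_0=F_0(d)$ such that

$$F_0\,q_1\cdots q_j\ge10^8\Big(1+\sum_{i\le j}a_i\Big)^2\qquad\text{for all }j\ge0 .$$

Let $p_j$ be the least odd integer that is at least $(1+1/\kappa_j)q_j+Dj^3$, where $D\ge1$. Then

$$\log\big(2^j\max(F_{j-1},a_j)\big)\le j\log D+O(j^3),$$

with an implied constant independent of $D$. For a sufficiently large $D=D(d)$, this is at most $Dj^3\le p_j$ for every $j$. So these levels satisfy the first parts of (A1) and (A2). The infinite product $\prod_jp_j/((1-1/\kappa_j)q_j)$ converges.

Keep levels $1,\dots,J-1$, where $J-1$ is the first index with $q_1\cdots q_{J-1}\ge\rho^{5/2}$. By (17), as $\rho\to\infty$,

$$2^J=\rho^{o(1)},\qquad\rho^{5/2}\le F_{J-1}\le\rho^{5/2+o(1)},\qquad\sum_{j<J}a_j\le\rho^{5/6+o(1)}.$$

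At level $J$, take instead

$$\kappa_J=2,\qquad q_J=2\Big\lceil\frac{\log\rho}{1000}\Big\rceil,\qquad p_J=\text{the least odd integer}\ge3\log\rho .$$

For large $\rho$ we have $p_J\ge\frac32q_J$, and the remaining conditions hold as follows.

- We have $a_J\le\rho^{5/6+o(1)}$, which gives (A3).
- We have $e^{p_J}\ge\rho^3$, which gives (A1) at level $J$.
- We have $(3M_J)^{2q_J}\le C\rho^{1/5}$ and $F_J\ge\rho^{5/2}$, which give the last part of (A2).

The ratio $p_J/q_J$ is bounded. Hence $\Lambda\le C$.

**Case $d=2$.** Put $q=2^{\lceil\sqrt{\log\rho}\rceil}$, and let $J$ be the largest integer with $(84q)^{J/2+1}\le\rho$. Then $J=O(\sqrt{\log\rho})$. Take $\kappa_j=2$ and $p_j=2q+1$ at every level, $q_j=q$ for $j<J$, and $q_J=2$. Take $F_0=D\,84^Jq^3$ for a large absolute integer $D$.

Here $n_j=84$ and $a_j\le(84q)^{\lceil j/2\rceil}$. So $1+\sum_{i\le j}a_i\le(84q)^{j/2+1}$, which gives (A3).

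Next, $F_j\ge D\,84^Jq^{j+3}$, and $\rho^2<(84q)^{J+3}$ by the choice of $J$. Since $(3M_J)^{2q_J}$ is an absolute constant, (A2) holds for large $D$.

The right-hand sides in (A1) are $\rho^{O(1)}$, while $p_j/\log\rho\to\infty$. So (A1) holds for large $\rho$. Finally,

$$\Lambda\le F_0\,5^J(2q+1)=\exp\big(O(\sqrt{\log\rho})\big).$$

**Case $d=1$.** Take any $m=\lceil65R^2\rceil$ distinct points $x_l\in\mathcal S_{user}\cap[-1,1]$. Let $g$ vanish at these points, with $\|g\|\le1$. Apply the maximum principle to $g(z)/\prod_l(z-x_l)$ on $|z|\le8R$. By (3), for real $|x|\le R$,

$$|g(x)|\le e^{64R^2}(2/7)^m\le e^{-R^2}\le e^{-L}.\qquad∎$$

### A.5 Proof of Proposition 5.1

In both parts, answer all $n$ queries of the algorithm with zero. This fixes the queries $x_1,\dots,x_n$ and the recommendation $\hat x$. We then exhibit an $f\in\mathcal F_R$ consistent with these answers on which $\hat x$ fails.

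**(a)** Let $X=\{x_1,\dots,x_n,\hat x\}$ and $m=\lfloor R\sqrt\ell/(\pi\sqrt d)\rfloor$. For small $\epsilon_0$ we have $m\ge R\ge4$. Suppose $n+1\le m^d/2$.

Let $k'(x,x')=e^{-|x-x'|^2/4}$, so that $k=(k')^2$. Let $\sigma'$ be the posterior standard deviation for $k'$ given $X$.

On $Q_{R/2}$, consider the span of the $m^d$ Dirichlet sine functions with indices $1,\dots,m$ in each coordinate, extended by zero. A function $\phi$ in this span with $\|\phi\|_{L^2}=1$ satisfies $\|\nabla\phi\|_{L^2}^2\le d\pi^2m^2/R^2\le\ell$. With the unitary Fourier transform, Jensen's inequality gives

$$\iint k'(x,x')\phi(x)\phi(x')\,dx\,dx'=(4\pi)^{d/2}\int e^{-|\xi|^2}|\hat\phi(\xi)|^2d\xi\ge e^{-\ell}=\epsilon .$$

The span contains at least $m^d/2$ orthonormal functions that are $L^2$-orthogonal to $k'(\cdot,x)$ for every $x\in X$. On these functions, the prior and posterior covariance have the same quadratic form. The posterior covariance operator is positive semidefinite, and its trace is $\int_{Q_{R/2}}\sigma'^2$ by Mercer's theorem. Hence

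$$\int_{Q_{R/2}}\sigma'(x)^2dx\ge m^d\epsilon/2\ge R^d\epsilon/2 .$$

So $\sigma'(x_0)>\epsilon$ at some $x_0\in Q_{R/2}$. By (1) for $k'$, some $g$ in the unit ball of the space of $k'$ vanishes on $X$ and has $g(x_0)>\epsilon$.

Put $f=g\,k'(\cdot,x_0)$. A product of functions from two reproducing kernel spaces lies in the space of the product kernel, with norm at most the product of the norms [1]. Thus $\|f\|\le1$. Outside $Q_R$ we have $|f|\le e^{-R^2/16}\le\epsilon<f(x_0)$, so $f\in\mathcal F_R$. Since $f(\hat x)=0$, the algorithm fails.

A successful algorithm therefore has $n+1>m^d/2$, which proves (a).

**(b)** Suppose $n\le(R-r)^2/2$. Choose $x_0\in\{\pm Re_1\}$ with $|\hat x-x_0|\ge R$. Let $D_l$ be the first coordinate of $x_l-x_0$, so that $|D_l|\ge R-r$. Define

$$P(t)=\prod_{l=1}^n(1-t/D_l)\,e^{t/D_l},\qquad f(x)=2^{-1/2}\,P\big((x-x_0)_1\big)\,k(x,x_0).$$

For complex $w$,

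$$|(1-w)e^w|^2=(1-2\operatorname{Re}w+|w|^2)\,e^{2\operatorname{Re}w}\le e^{|w|^2}.$$

Hence $|P(t)|\le e^{|t|^2/4}$ on $\mathbb C$.

The functions $(x-x_0)_1^i\,k(x,x_0)/\sqrt{i!}$, for $i\ge0$, are orthonormal in $\mathcal H$ [16]. Writing $P(t)=\sum_iP_it^i$ and integrating with respect to area, we obtain

$$\|f\|^2=\frac12\sum_ii!\,P_i^2=\frac1{2\pi}\int_{\mathbb C}|P(t)|^2e^{-|t|^2}\le1 .$$

The function $f$ vanishes at every query. It also satisfies $f(x_0)=2^{-1/2}$ and $|f(x)|\le2^{-1/2}e^{-|x-x_0|^2/4}$. Thus $f\in\mathcal F_R$, and

$$f(x_0)-f(\hat x)\ge2^{-1/2}(1-e^{-1})>\tfrac14.\qquad∎$$

### A.6 Proof of Theorem 5.1

The lower bounds follow from Proposition 5.1 and $N_{user}\ge N_{free}$.

Put $L=\lceil\log(2/\epsilon)\rceil$, so that $L=\Theta(\ell)$ and $R\ge\sqrt L$. Suppose $\sigma_X\le e^{-L}$ on a cube containing $x_{max}$. By (1), a maximizer of $\mu_X$ over that cube has error at most $2e^{-L}\le\epsilon$.

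For $N_{free}$, take $X$ to be a grid in $Q_{3R}$ of spacing $1/(50\lambda\sqrt d)$. It has $O(R^dL^{d/2})$ points, and Lemma A.1 gives $\sigma_X\le e^{-L}$ on $Q_R$.

For $N_{user}$, run Algorithm 1. Adding evaluations cannot increase the posterior variance, so by Theorem 4.1 every stage with $R_i\ge R$ is globally $\epsilon$-accurate. The first such stage has $R_i\le2R$. The bounds of Theorem 4.1 grow at least geometrically in $i$, so their sum up to this stage is at most a constant times the last one. ∎

### A.7 Proof of Theorem 5.2

The evaluation points are deterministic. So at stage $i$ the residual $f-\mu_X$ is a centred Gaussian process. Its standard deviation on $Q_{R_i}$ is at most $e^{-L_i}$. Its increments have variance at most $2-2k(x,x')\le|x-x'|^2$.

Dudley's bound [7] states that the expected supremum of a centred separable Gaussian process is at most an absolute constant times $\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$. Here $\mathcal N(t)$ is the covering number at radius $t$ in the $L^2$ metric of the process. In our case $\mathcal N(t)\le(CR_i/t)^d$ for $t\le2e^{-L_i}$, and $\mathcal N(t)=1$ for larger $t$. Since $\log R_i\le i+L_i$,

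$$\mathbb E\sup_{Q_{R_i}}|f-\mu_X|\le Ce^{-L_i}\sqrt{i+L_i}\le C\sqrt{i+1}\,e^{-L_i/2}\le\epsilon\delta/2$$

when $C_1$ is large. By Markov's inequality, the residual is at most $\epsilon/2$ in modulus on $Q_{R_i}$ with probability at least $1-\delta$. On that event, $\hat x_i$ is $\epsilon$-accurate over $Q_{R_i}$.

Take the first stage with $R_i\ge R$. Since $2\le R_{i+1}/R_i\le4$, it has $R_i\le4R$ and $i\le\log_2(4R)$. By Theorem 4.1, the total number of evaluations is $O(R^dL_i^{d/2})$, which is the stated bound. ∎

### A.8 Proof of Proposition 5.2

**(a)** Constants in this part may depend on $\mathcal S_{user}$. In Step 4 of Section A.2, use the $m+1$ nodes $t_l=lt_*/m$ for $0\le l\le m$. The extra node $t_0=0$ at most doubles the size of the design.

For the parameters of Section A.4, $m=LF_J\le CR^{2.6}$. On $[-1,1]$ we have $|\chi(t)|\le q_J^2|t|$. So the requirements on the nodes can be met with $1/t_*\le(2R)^C$.

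Let $\|g\|\le1$, with $|g|\le\tau$ on the design. Define $\Psi$ as before, dividing only by the factors for $t_1,\dots,t_m$. Put $r_0=1/(2q_J)$. Let $H$ be the maximum of $|\Psi|$ over all branches and all $s\in\overline\Omega$ with $|s|\ge r_0/4$.

Fix a branch over the disc $\mathbb D$. Let $I$ be the polynomial of degree at most $m$ that interpolates $g(\lambda z_v)$ at $t_0,\dots,t_m$. Lagrange's formula gives $|I|\le\tau(m+1)(m/t_*)^m$ on $\mathbb D$. Since every $|s_j|<1$ on $\mathbb D$, we also have $|E|\le e^{7m}$ there. The function

$$\Psi_1=\frac{\big(g(\lambda z_v)-I\big)\,E}{\prod_{l=1}^m(s-t_l)}$$

is holomorphic on $\mathbb D$ and vanishes at $0$.

On the circles $|s|=r_0$ and $|s|=r_0/4$ we have $|s-t_l|\ge r_0/8$. So on these circles

$$|\Psi-\Psi_1|\le\tau':=\tau\exp(Cm\log2R).$$

The Schwarz lemma applied to $\Psi_1$ gives $|\Psi|\le(H+\tau')/4+\tau'$ on the smaller circle. The maximum principle on $\Omega\setminus\{|s|\le r_0/4\}$ now yields

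$$H\le\max\big(e^{-3LF_0},\ (H+\tau')/4+\tau'\big).$$

Hence $H\le\max(e^{-3LF_0},2\tau')$. Since $LF_0\le m$ and $m\log2R=O(R^3)$, a large $C'$ gives $H\le e^{-3LF_0}$. The conclusion of Proposition 4.1 therefore holds for $g$, and Section A.3 gives $|g|\le e^{-L}$ on $Q_R$.

For the consequence, choose any $\tilde f$ with $\|\tilde f\|\le1$ that fits the data within $\tau$. The true objective is one such function. Applying the above to $g=(f-\tilde f)/2$ gives $|f-\tilde f|\le2e^{-L}$ on $Q_R$. So a maximizer of $\tilde f$ over $Q_R$ has error at most $4e^{-L}$.

**(b)** The functions $f_\pm=k(\cdot,\pm Re_1)$ belong to $\mathcal F_R$, and no point is $\frac14$-accurate for both. On $Q_r$, both take values in $[0,e^{-(R-r)^2/2}]$. An adversary with the stated error budget can therefore answer zero for either function.

Under Gaussian noise, the chain rule bounds the Kullback–Leibler divergence between the two laws of $n$ adaptive evaluations by $ne^{-(R-r)^2}/(2\sigma^2)$. Success with probability $\frac34$ on both functions forces the total variation distance to be at least $\frac12$. By Pinsker's inequality, the divergence is then at least $\frac12$. Hence $n\ge\sigma^2e^{(R-r)^2}$. ∎
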